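\documentclass[prd,aps,amsmath,amssymb,onecolumn,nofootinbib]{revtex4}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\ec}[1]{Eq.~(\ref{eq:#1})}
\newcommand{\eql}[1]{\label{eq:#1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{The Effect of Precision Matrix Sparsity on Covariance Estimator Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Estimating the covariance of $N_b$ bands from $N_s$ simulations inflates
parameter variances by about $1+N_b/N_s$, but only by $1+O(1/N_s)$ if the matrix
is known to be diagonal. We determine where a sparse precision matrix lies
between these cases. If its nonzero elements connect all the bands, as they
already do in a tridiagonal matrix, then for large $N_b$ and $N_s$ no estimator
can guarantee a factor below $1+\gamma/(1+2\sqrt\gamma)$, where $\gamma=N_b/N_s$.
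A reweighted $\chi^2$ attains this factor for narrowly banded and lattice
patterns, and attains it in probability for any linear family of precision
matrices of dimension up to $N_b^{1.02}$. In the worst case, sparsity therefore
saves nothing at first order in $\gamma$, but it replaces the divergence at
$N_s=N_b$ by square-root growth.
\end{abstract}

\maketitle

\section{Introduction}

Galaxy surveys now compress their maps into hundreds or thousands of bands, whose
covariance must often be measured from a comparable number of simulations. Noise
in that measurement scatters the best fit parameters. Dodelson and
Schneider~\cite{DS} worked out two extremes of this {\it covariance estimator
error}. If the precision matrix is known to be diagonal, variances grow by a
fraction of order $1/N_s$. If nothing is known about it, the fraction is of order
$N_b/N_s$. A tridiagonal matrix has only $2N_b-1$ unknown elements, so one might
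expect it to resemble the first case. Does it? More generally, what is the
smallest error that can be guaranteed once the zeros of the precision matrix are
known?

We use the Gaussian linear model underlying Ref.~\cite{DS}. The data are
\be
x^{\rm d}\sim{\cal N}(Mp,C),\qquad \Psi\equiv C^{-1},\qquad F\equiv M^T\Psi M,
\ee
where $M$ is a known $N_b\times N_p$ matrix of rank $N_p<N_b$, and $C$ does not
depend on the parameters $p$. After their mean is removed, the simulations supply
$n=N_s-1$ independent draws from ${\cal N}(0,C)$. Given a class of covariance
matrices, let $R$ be the infimum of the factors for which some estimator, linear
or not, obeys
\be
\av{(\hat p-p)(\hat p-p)^T}\preceq R\,F^{-1}
\quad\mbox{for all $p$ and all $C$ in the class.}\eql{R}
\ee

Earlier work has mostly treated either unstructured matrices or errors in the
matrix itself. For the sample covariance, the expansion of Ref.~\cite{DS} resums
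to $(N_s-2)/(N_s-N_b+N_p-2)$~\cite{TJ}; the corresponding law in adaptive radar is
due to Ref.~\cite{RMB}. Ref.~\cite{Mourtada} proved the matching minimax result
for least squares. Ref.~\cite{Pad} exploited the banded form of cosmological
precision matrices and reached a given matrix error with over ten times fewer
simulations, but left the propagation to parameters for later.
Refs.~\cite{BL,Hu} obtained rates for banded matrices with bounded condition
number. Ref.~\cite{CSA} allowed ill-conditioning and bounded
$\|\hat\Psi-\Psi\|/\|\Psi\|$ with polylogarithmically many samples, while
Ref.~\cite{Kelner} recovered sparsity patterns without condition number bounds.
These results do not determine $R$. Closest to our mechanism is the portfolio
literature on observed factors~\cite{FFL}, on the amplification of factor errors
by optimization~\cite{GS}, and on shrinking the optimal weights~\cite{BPS}.

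Here we find the exact large-$N_b$ answer,
\be
\rho(\gamma)=\frac{(1+\sqrt\gamma)^2}{1+2\sqrt\gamma}
=1+\frac{\gamma}{1+2\sqrt\gamma},\qquad \gamma=\lim N_b/N_s .\eql{rho}
\ee
It is a lower bound for every connected pattern of nonzero elements. It is
attained whenever the pattern can be cut into small pieces by deleting a small
fraction of the bands. It is also attained, in probability, for every linear
family of precision matrices of dimension at most $N_b^{1.02}$, sparse or not. We
begin with the tridiagonal case, where the optimal fit is especially simple, and
end with numbers for some surveys.

Throughout, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.
In limits $N_p$ is fixed, and $o_P(1)$ denotes a term whose norm tends to zero in
probability, uniformly in $C$ and $M$.

\section{Simple Example}\label{toy}

Take one parameter, so that $M$ is a vector $m$, and let $\Psi$ be tridiagonal.
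The residual $x=x^{\rm d}-mp$ is then a Markov chain,
\be
x_j=\beta_jx_{j-1}+\sigma_j\eta_j,\qquad \beta_1=0,
\ee
with independent unit Gaussians $\eta_j$. Estimate $\beta_j$ and $\sigma_j^2$ by
regression in the simulations, and $C_{jj}$ by the sample variance. Let $\hat p$
be the stationary point of
\be
\chi^2(p)=\sum_j\frac{(x_j-\hat\beta_jx_{j-1})^2}{\hat\sigma_j^2}
+\frac cn\sum_{j<N_b}\frac{x_j^2}{\hat C_{jj}} .\eql{chain}
\ee
The standard tridiagonal fit has $c=0$. The extra term is essentially the
diagonal $\chi^2$ of Ref.~\cite{DS}.

At the true $p$, write $\chi^2=\eta^TK\eta$. Let $a$ be the unit vector along $m$
in the $\eta$ coordinates. Given the simulations, $\hat p$ is unbiased and
$F\Delta p^2=|Ka|^2/(a^TKa)^2$. Define unit vectors $\pi_j$ by
$x_{j-1}=C_{j-1,j-1}^{1/2}\,\pi_j\cdot\eta$, and set
\be
\Gamma=\frac1n\sum_{j\ge2}\pi_j\pi_j^T,\qquad
s_1=a^T\Gamma a,\qquad s_2=a^T\Gamma^2a .
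\ee

Now let $n\to\infty$ with $N_b/n$ bounded. The $\chi^2$ tail bound and a union
bound show that $\hat\sigma_j^2/\sigma_j^2$ and $\hat C_{jj}/C_{jj}$ tend to 1
simultaneously for all $j$. The standardized error $\zeta_j$ in $\hat\beta_j$ is
a unit Gaussian given all the earlier bands, so the $\zeta_j$ are independent.
Let $E$ have first row zero and $j$th row $\zeta_j\pi_j^T/\sqrt n$. Then
$\av{\|E\|_F^2}\le N_b/n$ and
\be
K=(I+E)^T(I+E)+c\,\Gamma+o_P(1).
\ee
Direct computation gives $\av{\|E^TE-\Gamma\|_F^2}\le2N_b/n^2$, and
$\av{|E^Tu|^2}\le|u|^2/n$ for any fixed $u$. Hence
$Ka=a+(1+c)\Gamma a+Ea+o_P(1)$, where $Ea$ has squared length $s_1+o_P(1)$ and is
asymptotically orthogonal to $a$ and $\Gamma a$. For $c\geq-1$ this yields
\be
F\Delta p^2=\frac{1+(3+2c)s_1+(1+c)^2s_2}{[1+(1+c)s_1]^2}+o_P(1).\eql{toyvar}
\ee

For small $\Gamma$ the excess variance is $s_1$. Since
$a\cdot\eta=m^T\Psi x/\sqrt F$, we have
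\be
n\,s_1=\frac1F\sum_{j<N_b}\frac{m_j^2}{C_{jj}} .
\ee
So the role of $N_b$ is played by the factor by which ignoring correlations would
overstate the information, and this has nothing to do with the bandwidth. Take
the test matrix of Ref.~\cite{Pad}, with $2$ on the diagonal and $-1$ beside it,
and the smooth signal $m_j=j(N_b+1-j)$. Then $C_{jj}=m_j/(N_b+1)$ and
$(\Psi m)_j=2$, so $s_1\simeq N_b/2n$. At first order, half of the unstructured
error survives.

The best choice of $c$ does not require knowing $C$. Suppose the largest
eigenvalue of the correlation matrix is at most $\Lambda$; the choice
$\Lambda=N_b$ is always valid. In this section only, put $\gamma=\Lambda/n$,
assumed to have a positive limit. The matrix $n\Gamma$ has the same nonzero
eigenvalues as the correlation matrix of the first $N_b-1$ bands. Thus
$A\equiv s_1/\gamma\le1$ and $s_2\le\gamma s_1$. With $g=\sqrt\gamma$ and
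$c=1/g-1$, the fraction in \ec{toyvar} is at most
\be
\frac{1+2g(1+g)A}{(1+gA)^2}
=\rho(\gamma)-\frac{g^2\,[(1+g)A-1]^2}{(1+2g)(1+gA)^2}\le\rho(\gamma).\eql{key}
\ee
We will see in \S\ref{lower} that no estimator improves on this guarantee.

\section{Covariance Error in the General Case}

We now allow several parameters and a general {\it pattern}, by which we mean the
graph that joins bands $i$ and $j$ when $\Psi_{ij}$ may be nonzero. The class in
\ec{R} consists of all positive definite $\Psi$ with that pattern. Limits are
taken with $N_b/n\to\gamma\in(0,\infty)$.

\subsection{Lower bound}\label{lower}

Assume that the pattern is connected and that every band responds to some
parameter, so $M$ has no zero row. Some combination of the columns of $M$ then
has no zero entry. By changing basis in $p$ and rescaling the bands, which
preserves the pattern, we can make the first column $(1,\dots,1)^T$. Write
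$p=(t,\epsilon p')$.

Choose a spanning tree rooted at band 1, and let $j'$ be the parent of $j$. For a
vector $b$, let the noise be
\be
x_1=u,\qquad x_j=(1+\epsilon b_j)x_{j'}+\epsilon\eta_j ,\eql{hard}
\ee
where $u$ and the $\eta_j$ are independent unit Gaussians. Its precision matrix
is supported on the tree. Use the coordinates $f=x^{\rm d}_1$ and
$z_j=(x^{\rm d}_j-x^{\rm d}_{j'})/\epsilon$. As $\epsilon\to0$, their mean and
covariance converge to those of the nondegenerate model
\be
f=t+u,\qquad z=Yp'+b\,u+\eta ,\eql{limit}
\ee
where $Y$ is a fixed matrix of rank $N_p-1$. Take $b$ orthogonal to the range of
$Y$, so that $(F^{-1})_{tt}\to1/(1+|b|^2)$. Set $p'=0$ and drop the components of
$z$ in that range, which are pure noise. There remain $d=N_b-N_p$ components.

Put $g=\sqrt{d/n}$ and adopt the independent priors $t\sim{\cal N}(0,\tau)$ and
$b\sim{\cal N}(0,gI/d)$. For each $(t,b)$ the law of the data and simulations
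converges in total variation as $\epsilon\to0$. The Bayes risk for squared error
capped at $L$ therefore converges too. An estimator obeying \ec{R} has capped
risk at most $\min[L,R(F^{-1})_{tt}]$. By dominated convergence, the capped Bayes
risk of \ec{limit} is at most $R\av{(1+|b|^2)^{-1}}$. As $L\to\infty$, the least
capped loss under each posterior increases to the posterior variance. So the same
bound holds for the uncapped Bayes risk. Since $|b|^2$ has mean $g$ and variance
$2/n$, Taylor's formula gives
\be
\av{(1+|b|^2)^{-1}}\le\frac{1+2/n}{1+g}.\eql{oracle}
\ee

Given the simulations, with root values $u_l$, the posterior of $b$ is
${\cal N}(\mu,vI)$, where $v=(d/g+\sum_lu_l^2)^{-1}\le g/d$. By Jensen's
inequality,
\be
\av{|\mu|^2}=g-d\av v\le\frac g{1+g}.
\ee
Estimating $t$ is the same as estimating $u=f-t$. Given $u$ and the simulations,
$f\sim{\cal N}(u,\tau)$ and $z\sim{\cal N}(\mu u,(1+vu^2)I)$ are independent.
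Their Fisher information on $u$ is at most $1/\tau+|\mu|^2+2dv^2u^2$, and
$2dv^2\le2/n$. The van Trees inequality~\cite{GL} bounds the mean squared error
below by the inverse of the mean Fisher information plus the prior information,
here 1. The Bayes risk is thus at least $[1+1/\tau+g/(1+g)+2/n]^{-1}$. Letting
$\tau\to\infty$ and using \ec{oracle}, we obtain, for all $N_b>N_p$ and
$N_s\ge2$,
\be
R\ \ge\ \left(\frac{N_s-1}{N_s+1}\right)^2
\rho\!\left(\frac{N_b-N_p}{N_s-1}\right).\eql{lb}
\ee

This bound is not an effect of rare bad sets of simulations. Suppose an estimator
has mean squared error, given the simulations, at most $R'F^{-1}$ with
probability tending to one uniformly in $p$ and $C$. Its risk for the loss
$\min[L,(\hat t-t)^2/(F^{-1})_{tt}]$ is then at most $R'+o(1)$, and this passes
to \ec{limit} as before. Replacing the law of $z$ by ${\cal N}(\mu u,I)$ changes
bounded risks by $o(1)$, since the relative entropy is at most
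$dv^2u^4/4\le u^4/4n$. After the replacement, $u$ has a Gaussian posterior with
variance $(1+1/\tau+|\mu|^2)^{-1}$, and the posterior mean is the best estimate.
Also $|b|^2-g$ and $|\mu|^2-g/(1+g)$ tend to zero in probability. Sending $n$,
then $L$ and $\tau$, to infinity gives $R'\ge\rho(\gamma)$.

For the class of \S\ref{toy}, with all $m_j\neq0$ and $\Lambda\le N_b$, apply
\ec{hard} to the first $\lfloor\Lambda\rfloor$ bands. Make the others independent
with variance $\epsilon^{-2}$, so that they become pure noise. The correlation
matrix has norm at most $\Lambda$, and the argument above shows that
$\rho(\Lambda/n)$ is optimal. The standard fit is not. In this family
$s_2\to\gamma s_1$ and $A\to1/(1+|b|^2)$. Maximizing \ec{toyvar} with $c=0$ gives
$(3+\gamma)^2/(8+4\gamma)$ when $\gamma\ge\sqrt2-1$, which grows linearly in
$\gamma$.

\subsection{Reweighted fit}\label{fit}

To match \ec{lb}, split the residual linearly into $r=o(n)$ {\it anchors} $f$ and
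a remainder $z$. The split may depend on a first batch of $o(n)$ simulations. We
condition on that batch and use the other $n'$. Write
$\Sigma={\rm Cov}(f)$ and $z=Bf+e$, where $e$ is independent of $f$ and has
covariance $D$. Let $\hat\Sigma$ be the sample covariance and $\hat B$ the least
squares estimate. Suppose, for now, that we have a $\hat D$ with
\be
H\equiv D^{1/2}\hat D^{-1}D^{1/2}=I+o_P(1).\eql{need}
\ee
We take $\hat p$ to be the stationary point of
\be
\chi^2_w=w\,f^T\hat\Sigma^{-1}f+(z-\hat Bf)^T\hat D^{-1}(z-\hat Bf),
\qquad w=1+g-g^2,\quad g=\sqrt\gamma .\eql{chiw}
\ee
The weight $w$ is negative when $\gamma$ is large. It offsets the spurious
information that noise in $\hat B$ adds to the second term.

In the white coordinates $(\Sigma^{-1/2}f,D^{-1/2}e)$ the matrix of $\chi^2_w$ is
\be
K_w=\begin{pmatrix}I&E^T\\0&I\end{pmatrix}
\begin{pmatrix}wW^{-1}&0\\0&H\end{pmatrix}
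\begin{pmatrix}I&0\\E&I\end{pmatrix},\eql{K}
\ee
where $W=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ and
$E=D^{-1/2}(B-\hat B)\Sigma^{1/2}=G(n'W)^{-1/2}$. Here $G$ is an
$(N_b-r)\times r$ matrix of independent unit Gaussians. Let $a$, with blocks
$a_1$ and $a_2$, be $MF^{-1/2}$ in these coordinates. Then $a^Ta=I$, and
$A\equiv a_1^Ta_1$ lies between $0$ and $I$. Given the simulations, $\hat p$ is
unbiased with covariance $V$, where
\be
F^{1/2}VF^{1/2}=(a^TK_wa)^{-1}\,a^TK_w^2a\,(a^TK_wa)^{-1}.\eql{sand}
\ee

The singular values of a $\nu\times s$ standard Gaussian matrix, $s\le\nu$, lie
within $\sqrt s+y$ of $\sqrt\nu$ except with probability
$2e^{-y^2/2}$~\cite{DSz}. Since $r=o(n)$, this gives $W=I+o_P(1)$ and
$E^TE=\gamma I+o_P(1)$. Also $\av{\|G^Ta_2\|_F^2}\le N_pr$, so
$E^Ta_2=o_P(1)$. Therefore
\be
K_wa=\begin{pmatrix}(w+\gamma)a_1\\Ea_1+a_2\end{pmatrix}+o_P(1).
\ee
With $w+\gamma=1+g$, we find $a^TK_wa=I+gA+o_P(1)$ and
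$a^TK_w^2a=I+2g(1+g)A+o_P(1)$. Applying \ec{key} to each eigenvalue of $A$,
\be
V\preceq[\rho(\gamma)+o_P(1)]\,F^{-1}.\eql{ub}
\ee
Unlike in the unstructured case, the inflation depends on direction in parameter
space, through $A$. What remains is to find anchors for which \ec{need} can be
met.

\subsection{Banded and lattice patterns}

Call a sequence of patterns {\it divisible} if deleting $o(N_b)$ bands leaves
connected pieces whose largest has size $o(N_b)$. A pattern of bandwidth
$h=o(N_b)$ is divisible: delete $h$ consecutive bands out of every $\sqrt{hN_b}$.
So is a lattice of fixed dimension, cut along widely spaced planes.

Use the deleted bands as anchors. Then $D^{-1}$ is a principal submatrix of
$\Psi$ and is block diagonal, with one block per piece. Estimate each block of
$D$ from the regression residuals. The blocks of $H^{-1}$ are normalized Wishart
matrices of size $o(n)$ with $n-r$ degrees of freedom. The singular value bound
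with $y=n^{1/4}$, summed over blocks, gives \ec{need}.

To control the mean of $V$, we add a safeguard. Let $\hat F_w$ be half the Hessian
of $\chi_w^2$ in $p$. Use $w=1$ instead whenever
$\hat F_w\succeq\hat F_1/(2+2\gamma)$ fails. The test is passed with probability
tending to one, because $a^TK_1a=I+\gamma A+o_P(1)$. Whichever weight is used,
the norm of \ec{sand} is at most a constant times the squared condition number of
$K_1$. By \ec{K}, that condition number is at most
\be
(1+\|E\|)^4\max(\|W^{-1}\|,\|H\|)\,\max(\|W\|,\|H^{-1}\|).
\ee
Each moment of this quantity is bounded as $n\to\infty$, uniformly in $C$. For
the large singular values this follows from the bound already quoted. For the
small ones, a $\nu\times s$ standard Gaussian matrix with $s\le\nu/2$ has a
singular value below $\sqrt\nu/y$ with probability at most $(2e/y)^{\nu/2}$, for
$y\ge2e$ (Ref.~\cite{HMT}, Proposition A.3). Both tails can be summed over the
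blocks. So \ec{sand} is uniformly integrable, and \ec{ub} holds in the mean.

Combining this with \ec{lb}, we arrive at the central result. {\it For connected
divisible patterns, and any $M$ with no zero row,}
\be
\lim R=\frac{(1+\sqrt\gamma)^2}{1+2\sqrt\gamma}
\qquad\mbox{for every }0<\gamma<\infty.\eql{main}
\ee

\subsection{Linear families of precision matrices}

Many sparse patterns, such as expander graphs, are not divisible. For them the
anchors must be learned. Assume only that $\Psi$ lies in a known linear space of
symmetric matrices of dimension $k\le N_b^{1.02}$. The exponent has not been
optimized. Set $n_0=\lceil n/\ln n\rceil$ and $\kappa=n^{0.025}$.

In a given coordinate system, call the space $T$. Let $T_\alpha$ be a Frobenius
orthonormal basis and $\Pi$ the orthogonal projection onto $T$. The matrix
$J=\sum_\alpha T_\alpha^2$ has trace $k$. Let $P$ project onto its eigenvalues
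above $n^{3/4}$, and put $Q=I-P$ and $X=\sum_\alpha(QT_\alpha Q)^2$. Since
$0\preceq X\preceq QJQ$,
\be
r\equiv\operatorname{rank}P=O(n^{0.27}),\qquad
\tr X^2\le n^{3/4}k=O(n^{1.77}).\eql{PX}
\ee

{\it A rough estimate.} We first show that the maximum likelihood estimate
$\Psi_0$ from $n_0$ simulations is, with probability tending to one, correct
within a factor $\kappa$. For this analysis use coordinates in which $C=I$, so
$I\in T$. With $S$ the sample covariance, define
\be
Z=\Pi(S-I)=\frac1{n_0}\sum_l\Omega_l,\qquad
\Omega=\sum_\alpha\omega_\alpha T_\alpha,\qquad
\omega_\alpha=x^TT_\alpha x-\tr T_\alpha .
\ee
The $\omega_\alpha$ are uncorrelated, with variance 2 and fourth moment at most
60. Hence $\av{\|\Omega\|_F^2}=2k$ and $\av{\|\Omega\|_F^4}\le60k^2$, and
$v^T\Omega u$ has variance at most 2 for unit vectors $u,v$. By Markov's
inequality, $32\|Z\|_F^2+3\le\kappa$ with probability tending to one.

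We claim that $\|\Pi(UU^T)\|_F=o_P(1)$ for each of $U=PZP$, $QZQ$ and $ZP$. For
the first, $\av{\|PZP\|_F^2}\le2r^2/n_0\to0$. For the second, expand the fourth
power of the sum, using $\av{(Q\Omega Q)^2}=2X$ and
$\tr(ABAB)\le\tr(A^2B^2)$ for symmetric matrices:
\be
\av{\tr(QZQ)^4}\le60k^2/n_0^3+12\tr X^2/n_0^2\to0 .
\ee
For the third, $UU^T$ is a sum of $r$ terms $(Zu)(Zu)^T$ with fixed unit vectors
$u$. The vectors $\xi_l=\Omega_lu$ are independent and centered, and their
covariance has norm at most 2 and trace at most $2k$. Separating the terms with
$l\neq l'$ from those with $l=l'$,
\be
\Big\langle\Big\|\Pi\sum_{l\ne l'}\frac{\xi_l\xi_{l'}^T}{n_0^2}\Big\|_F^2\Big\rangle
\le\frac{8k}{n_0^2},\qquad
\Big\langle\Big\|\sum_l\frac{\xi_l\xi_l^T}{n_0^2}\Big\|_F^2\Big\rangle
\le\frac{4k}{n_0^2}+\frac{60k^2}{n_0^3}.
\ee
So $\av{\|\Pi(UU^T)\|_F}=O(r\,n^{-0.48}\ln^{3/2}n)\to0$, which proves the claim.
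We may assume that all three norms are below $1/32$.

For a trial precision $I+\Delta\succ0$ in $T$, let
\be
q=\tr[\Delta^2(I+\Delta)^{-1}]=\sum_i(\lambda_i+\lambda_i^{-1}-2),
\ee
where the $\lambda_i$ are its eigenvalues. From
$\|\Delta\|_F^2\le q(1+\|\Delta\|_F)$ we get $\|\Delta\|_F\le q+1$. For each of
the three $U$, the Cauchy--Schwarz inequality gives
\be
(\tr U^T\Delta)^2\le q\,\tr[U^T(I+\Delta)U]
\le q\left[\|Z\|_F^2+(q+1)/32\right],
\ee
because $\tr(UU^T\Delta)=\tr[\Pi(UU^T)\Delta]$. Now $Z=ZP+PZ+QZQ-PZP$, so
\be
(\tr Z\Delta)^2\le q\left[16\|Z\|_F^2+(q+1)/2\right].
\ee
The right side is below $q^2$ once $q>32\|Z\|_F^2+1$. The derivative of
$\tr[S(I+s\Delta)]-\ln\det(I+s\Delta)$ at $s=1$ equals $\tr Z\Delta+q$, and is
then positive. So outside the compact set $q\le32\|Z\|_F^2+1$ the likelihood
increases on moving toward $I$. Its maximum $\Psi_0$ therefore exists and has
$q\le\kappa-2$.

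{\it The anchors.} Now change to coordinates in which $\Psi_0=I$. These are known
to the analyst, who can compute the new $T$, $P$ and $Q$; \ec{PX} still applies.
The value of $q$ is symmetric under exchange of $\Psi$ and $\Psi_0$. Hence
\be
\Psi=I+\Delta,\qquad\Delta\in T,\qquad\|\Delta\|_F\le\kappa,\qquad
I+\Delta\succeq I/\kappa .\eql{cand}
\ee
Take $f=Px$ and $z=Qx$. Then $D^{-1}$ is the restriction of $Q\Psi Q$ to the
range of $Q$.

The possible $D$ form a small set. The dual Sudakov inequality~\cite{PTJ} states
that a Euclidean ball of radius $\kappa$ can be covered by
$\exp[O(\kappa^2\ell^2/\theta^2)]$ balls of radius $\theta$ in any seminorm, where
$\ell$ is the mean seminorm of a standard Gaussian vector. For the seminorm
$\|Q\Delta Q\|$ on $T$, Wick's theorem applied to the trace of the fourth power
gives $\ell^4\le3\tr X^2$. With $\theta=1/(\kappa\ln n)$, the number of balls is
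$\exp[O(n^{0.985}\ln^2n)]$.

Keep one matrix satisfying \ec{cand} from each ball that contains one, and call
the resulting $D$'s {\it candidates}. The distance
\be
\delta(D,D')=\max_{u\ne0}\left|\ln\frac{u^TDu}{u^TD'u}\right|
\ee
is unchanged by inverting both matrices. So some candidate $D_*$ has
$\delta(D_*,D)\le2\theta\kappa=2/\ln n$.

We select a candidate by the minimum distance method of Yatracos~\cite{Yat}. For
each pair of candidates, record a vector $u$ that attains their distance. Let
$\delta'$ be defined like $\delta$, but using only the recorded vectors. Let $S_z$
be the covariance of the regression residuals in the remaining simulations, which
has $\nu=n-n_0-r$ degrees of freedom. For each recorded $u$, the ratio
$u^TS_zu/u^TDu$ is distributed as $\chi^2_\nu/\nu$. It differs from 1 by more than
$1/\ln n$ with probability at most $2\exp(-\nu/8\ln^2n)$. A union bound gives
$\delta'(S_z,D)=o_P(1)$. If $\hat D$ is the candidate closest to $S_z$ in
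$\delta'$, then
\be
\delta(\hat D,D_*)=\delta'(\hat D,D_*)\le2\,\delta'(D_*,S_z)=o_P(1),
\ee
and \ec{need} follows.

We have shown that {\it for every linear family of precision matrices of
dimension at most $N_b^{1.02}$, there is an estimator obeying \ec{ub}}. By
\S\ref{lower}, the constant $\rho(\gamma)$ is optimal in this sense for every
connected pattern of that size, when $M$ has no zero row. No such family is
harder than the chain, and no such connected pattern is easier.

\subsection{Sparse covariance matrices}

It matters that the constraints are linear in $\Psi$, and not merely that few
unknowns remain. Let $C$ itself be tridiagonal, with one parameter and all
$m_j=1$. With $e_j$ the coordinate vectors, take the noise
\be
x=\epsilon\eta_1e_1+\sum_{j\ge2}(e_j-e_{j-1}+\epsilon b_je_j)\,\eta_j ,
\ee
and put $p=\epsilon t/N_b$. As $\epsilon\to0$, the sums
$z_j=\sum_{i\ge j}x^{\rm d}_i$ tend to $\eta_j$ for $j\ge2$, while
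$\sum_ix_i^{\rm d}/\epsilon$ tends to $t+\eta_1+b\cdot z$. The information on $t$
is 1, and $b$ is an unrestricted regression vector, as in Ref.~\cite{Mourtada}.
Under increasingly wide Gaussian priors on $t$ and $b$, the Bayes risk increases
to $1+\av{\tr(\sum_lz_lz_l^T)^{-1}}$, where the sum is over simulations. The
limiting argument of \S\ref{lower} then gives $R\ge(N_s-2)/(N_s-N_b-1)$, with
$R=\infty$ for $N_s\le N_b+1$. This is the full unstructured factor, so \ec{rho}
does not extend to sparse $C$.

\subsection{Current surveys}

Table~\ref{tab} evaluates the results for the three analyses listed in
Ref.~\cite{DS} and for two larger configurations from Ref.~\cite{FE}. The entries
depend only on $N_b$ and $N_s$. They describe what can be guaranteed from a
connected pattern alone, and are not estimates for the actual covariances of
these surveys.

\begin{table}[ht]
\caption{\label{tab}Factor multiplying the variance of a single parameter. The
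last column holds rigorously at these sizes. The column before it is the
asymptotic optimum evaluated at $\gamma=(N_b-1)/(N_s-1)$.}
\begin{tabular}{lccccc}
\hline\hline
Survey&$N_s$&$N_b$&Unstructured&Sparse $\Psi$, \ec{rho}&Lower bound, \ec{lb}\\
\hline
BOSS&600&41&1.072&1.044&1.037\\
DLS&1000&60&1.063&1.040&1.035\\
CFHTLenS&184&24&1.145&1.074&1.050\\
DES-like&650&450&3.256&1.260&1.252\\
LSST-like&400&2200&$\infty$&1.968&1.948\\
\hline\hline
\end{tabular}
\end{table}

\section{Conclusions}

For a sparse precision matrix, the worst-case covariance estimator error is set
by how many bands are linked together. A single off-diagonal restores the
first-order error $N_b/N_s$ of an unstructured matrix, and adding further
elements, within the ranges covered here, makes it no worse. The optimal factor
is $1+\gamma/(1+2\sqrt\gamma)$.

Holding the excess variance to 5\% requires $N_s\simeq21N_b$ with the sample
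covariance and $N_s\simeq13N_b$ with a sparse precision matrix. The gain is far
larger when simulations are scarce. The optimal factor stays finite for $N_s<N_b$
and grows only as $\sqrt\gamma/2$, provided the fit is reweighted as in
\ec{chain} or \ec{chiw}. A better guarantee needs more information than the
zeros. For tridiagonal matrices we found exactly what one such piece of
information is worth: a bound $\Lambda$ on the top eigenvalue of the correlation
matrix replaces $N_b$ by $\Lambda$.

We have assumed Gaussian data, a linear model and exact constraints on $\Psi$.
For general linear families our upper bound holds in probability rather than in
the mean, and the estimator is not computationally efficient. We expect \ec{rho}
to hold for every connected pattern with $o(N_b^2)$ elements, but have not proved
it for those that are neither divisible nor of size at most $N_b^{1.02}$.

\begin{thebibliography}{99}
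\bibitem{DS} S.~Dodelson and M.~D.~Schneider, Phys.\ Rev.\ D {\bf 88}, 063537
(2013), arXiv:1304.2593.
\bibitem{TJ} A.~Taylor and B.~Joachimi, Mon.\ Not.\ R.\ Astron.\ Soc.\ {\bf 442},
2728 (2014), arXiv:1402.6983.
\bibitem{RMB} I.~S.~Reed, J.~D.~Mallett, and L.~E.~Brennan, IEEE Trans.\ Aerosp.\
Electron.\ Syst.\ {\bf 10}, 853 (1974).
\bibitem{Mourtada} J.~Mourtada, Ann.\ Statist.\ {\bf 50}, 2157 (2022),
arXiv:1912.10754.
\bibitem{Pad} N.~Padmanabhan, M.~White, H.~H.~Zhou, and R.~O'Connell, Mon.\ Not.\
R.\ Astron.\ Soc.\ {\bf 460}, 1567 (2016), arXiv:1512.01241.
\bibitem{BL} P.~J.~Bickel and E.~Levina, Ann.\ Statist.\ {\bf 36}, 199 (2008).
\bibitem{Hu} A.~Hu and S.~Negahban, arXiv:1710.07006.
\bibitem{CSA} J.~Chen and D.~Sanz-Alonso, arXiv:2412.08820.
\bibitem{Kelner} J.~Kelner, F.~Koehler, R.~Meka, and A.~Moitra, arXiv:1905.01282.
\bibitem{FFL} J.~Fan, Y.~Fan, and J.~Lv, J.\ Econometrics {\bf 147}, 186 (2008).
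\bibitem{GS} H.~Gurdogan and A.~Shkolnik, arXiv:2410.03053.
\bibitem{BPS} T.~Bodnar, N.~Parolya, and W.~Schmid, arXiv:1406.0437.
\bibitem{GL} R.~D.~Gill and B.~Y.~Levit, Bernoulli {\bf 1}, 59 (1995).
\bibitem{DSz} K.~R.~Davidson and S.~J.~Szarek, in {\it Handbook of the Geometry of
Banach Spaces}, Vol.~I (North-Holland, 2001), Theorem II.13.
\bibitem{HMT} N.~Halko, P.~G.~Martinsson, and J.~A.~Tropp, SIAM Rev.\ {\bf 53},
217 (2011); the bound is due to Z.~Chen and J.~Dongarra.
\bibitem{PTJ} A.~Pajor and N.~Tomczak-Jaegermann, Proc.\ Amer.\ Math.\ Soc.\
{\bf 97}, 637 (1986).
\bibitem{Yat} Y.~G.~Yatracos, Ann.\ Statist.\ {\bf 13}, 768 (1985).
\bibitem{FE} O.~Friedrich and T.~Eifler, Mon.\ Not.\ R.\ Astron.\ Soc.\ {\bf 473},
4150 (2018), arXiv:1703.07786.
\end{thebibliography}

\end{document}
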